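\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand\R{{\mathbf{R}}}
\newcommand\Z{{\mathbf{Z}}}
\renewcommand\P{{\mathbf{P}}}
\newcommand\E{{\mathbf{E}}}
\newcommand\Bu{{\mathbf u}}
\newcommand\Bv{{\mathbf v}}
\newcommand\Bw{{\mathbf w}}
\newcommand\Bx{{\mathbf x}}
\newcommand\Bz{{\mathbf z}}
\newcommand\CN{{\mathcal N}}
\newcommand\CG{{\mathcal G}}
\newcommand\eps{\varepsilon}
\newcommand\ii{\mathrm{i}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Eigenvalue Gaps: A Short Proof]{Eigenvalue Gaps of Subgaussian Perturbations of Large Symmetric Matrices: A Short Proof}
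\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M_n=M+N_n$, where $M$ is a fixed real symmetric matrix with $\|M\|\le \exp(n^{1/16})$, $N_n$ is symmetric with i.i.d.\ centered subgaussian entries of variance one, and $n$ is large. We give a short proof of the tail bound of Luh, Vogel and Yu for the smallest eigenvalue gap of $M_n$. A greedy choice of coordinates replaces lattice approximation and the counting theorem of inverse Littlewood--Offord theory. The published statement needs a correction when $\|M\|$ is tiny or the failure probability $\alpha$ is large. Reading $\|M\|$ as $\max\{\|M\|,1\}$, we prove it as stated for $\exp(-n^{2/15})\le\alpha\le n^{-11/4}$, and with its exponent held at $11$ for larger $\alpha$. The proof also shows that $M_n$ has simple spectrum with probability at least $1-\exp(-n^{7/15})$.
\end{abstract}

\maketitle

\section{Introduction}

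How close can two eigenvalues of a random symmetric matrix be? For discrete entries it is not even obvious that they are usually distinct, a question that arose from work on graph isomorphism \cite{BGM}. Tao and Vu \cite{TVsimple} showed that they are, and Nguyen, Tao and Vu \cite{NTV} gave tail bounds for the gaps. Bounds with exponentially small error terms were later found by Campos, Jenssen, Michelen and Sahasrabudhe \cite{CJMSlsv}. Song and Wang \cite{SW} have further results of this kind, some of which allow a deterministic shift of norm at most $4\sqrt n$.

This note concerns much larger shifts. Let $M_n=M+N_n$, with $M$ deterministic and $N_n$ random, both real symmetric and $n\times n$. When $\|M\|$ is polynomial in $n$, \cite[Theorem 2.6]{NTV} bounds the smallest gap from below with polynomially small failure probability. Luh, Vogel and Yu \cite{LVY} reached norms up to $\exp(n^{1/16})$ and probabilities down to $\exp(-n^{2/15})$. Their proof, the only one we know of in this range, adapts Jain's lattice approximation \cite{Jain} and relies on his extension of the counting theorem of Ferber, Jain, Luh and Samotij \cite{FJLS}. We give a proof that needs neither. The only results we quote are Cauchy interlacing and the standard bound on $\|N_n\|$.

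\begin{definition}
A random variable $\xi$ is \emph{subgaussian} if $\P(|\xi|\ge t)\le 2\exp(-t^2/K^2)$ for some $K>0$ and all $t>0$.
\end{definition}

Throughout, the entries of $N_n$ on and above the diagonal are independent copies of a subgaussian variable $\xi$ with mean $0$ and variance $1$. Constants depend only on the law of $\xi$, and $n$ is sufficiently large in terms of this law. We write $\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of $M_n$ and set
\[
\delta_i=\lambda_{i+1}-\lambda_i,\qquad \delta_{\min}=\min_i\delta_i,\qquad \Lambda=\max\{\|M\|,1\}.
\]

\begin{theorem}\label{thm:main}
There is a constant $C$ such that the following holds for large $n$. Let $\|M\|\le\exp(n^{1/16})$ and $\exp(-n^{2/15})\le\alpha\le1$, and put
\[
\kappa=4\,\frac{\log(\alpha^{-1})}{\log n},\qquad \nu_t=\big(C\Lambda\alpha^{-1}n^{7/6}\big)^{-t}.
\]
Then
\begin{equation}\label{eq:main}
\P\big(\delta_{\min}\le\nu_{\max\{\kappa,11\}}\big)\le\alpha .
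\end{equation}
In particular, $\P(\delta_{\min}\le\nu_\kappa)\le\alpha$ if $\alpha\le n^{-11/4}$. For the remaining $\alpha$ we have $\P(\delta_{\min}\le\nu_\kappa)\le n^2\alpha$.
\end{theorem}

\begin{remark}
Theorem 1.3 of \cite{LVY} is \eqref{eq:main} with $\|M\|$ in place of $\Lambda$ and $\kappa$ in place of $\max\{\kappa,11\}$. Some correction is needed in both places. Without the first, the threshold tends to infinity as $\|M\|\to0$. For the second, take $M=I$ and $\alpha=n^{-1/12}$. Then $\nu_\kappa$ has order $n^{-5/12}$, whereas $\delta_{\min}\le2\|N_n\|/(n-1)=O(n^{-1/2})$ with probability tending to one. We do not claim that $11$ is the least admissible cutoff. The last estimate in \cite[Section 6]{LVY}, summed over the gaps, reads $\P(\delta_{\min}\le\nu_\kappa/\sqrt n)\le n^2(\alpha+O(e^{-cn}))$, and Theorem \ref{thm:main} implies this in the whole range of $\alpha$.
\end{remark}

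We deduce Theorem \ref{thm:main} from the following estimate.

\begin{theorem}\label{thm:general}
There are constants $C_1,C_2,c>0$ such that the following holds for large $n$, every real symmetric $M$ and every integer $J\ge1$. If
\[
T=\lceil C_1\Lambda n\rceil\quad\text{and}\quad\theta=C_2J\sqrt{\frac{\log T\,\log n}{n}},
\]
then
\[
\P\Big(\delta_{\min}\le\frac{T^{-J}}{4n}\Big)\le 2n^2\theta^J+e^{-cn}.
\]
\end{theorem}

For gaps of size zero, this improves the exponent $2/15$ in \cite[Corollary 1.4]{LVY}.

\begin{corollary}\label{cor:simple}
If $n$ is large and $\|M\|\le\exp(n^{1/16})$, then $M_n$ has simple spectrum with probability at least $1-\exp(-n^{7/15})$.
\end{corollary}

\section{Proof Strategy}\label{sec:strategy}

As in \cite{LVY}, the first step is the passage to a minor from \cite{TVsimple,NTV}. Let $M^{(k)}$ be $M_n$ with row and column $k$ deleted, and let $X_k$ be column $k$ of $M_n$ with its $k$-th entry deleted. For $i\le n-1$, let $\Bv^{k,i}$ be an eigenvector for the $i$-th smallest eigenvalue $\mu_{k,i}$ of $M^{(k)}$. We choose it as a measurable function of $M^{(k)}$, normalized by $\|\Bv^{k,i}\|_\infty=1$. It is then independent of $X_k$.

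Take a unit eigenvector $\Bu$ of $M_n$ for $\lambda_i$ and an index $k$ with $|u_k|\ge n^{-1/2}$. The vector $\Bu'$ of its other coordinates satisfies $(M^{(k)}-\lambda_i)\Bu'+u_kX_k=0$. Interlacing gives $\lambda_i\le\mu_{k,i}\le\lambda_{i+1}$, so
\[
|u_k|\,|\langle X_k,\Bv^{k,i}\rangle|=|\mu_{k,i}-\lambda_i|\,|\langle\Bu',\Bv^{k,i}\rangle|\le\delta_i\sqrt n .
\]
Therefore
\begin{equation}\label{eq:reduction}
\min_{k,i}|\langle X_k,\Bv^{k,i}\rangle|\le n\,\delta_{\min},
\end{equation}
and it remains to show that these inner products are anti-concentrated.

Suppose that a vector fails to give anti-concentration. We pass through the scales $T^{-1},\dots,T^{-J}$ and collect in a set $U$ every coordinate that lowers a smoothed small-ball probability $Q$ by a factor $1-\eps$. Since $Q$ stays large, $U$ is small, and at some scale $Q$ drops by less than a factor $\theta$. At that scale a coordinate outside $U$ has only $1+O(\sqrt\eps/Q)$ possible values. The corresponding row of the eigenvalue equation holds with probability at most $\min\{1-p,O(Q/\theta)\}$, where $p>0$ is a constant. If $\sqrt\eps$ is a small multiple of $\theta$, the product of these two numbers is at most $1-p/2$, and a union bound finishes the proof.

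The closest earlier argument is that of Campos, Jenssen, Michelen and Sahasrabudhe \cite{CJMS} for the singularity of symmetric sign matrices. The greedy selection is a real-variable form of their Lemma 5, which works modulo a prime. It has precursors in the greedy algorithms of \cite{TVinverse} and the containers of \cite{CMMM}. The function $Q$, the rich/poor dichotomy and the pigeonholing of scales come from Tao and Vu \cite{TVcircular}. Combining a triangle inequality with sumset growth goes back to Hal\'asz \cite{Halasz} (see also \cite{NV}), and the use of an off-diagonal block to obtain independent rows follows Vershynin \cite{Vsym}.

What we add is to run one greedy selection through all the scales, with a threshold close to $1$, and to count by Lemma \ref{lem:counting}. This lemma supplies the saving that \cite{CJMS} obtains from repeated selections and a level-set estimate. Its form also lets us treat all vectors at once. We need no separate case for nearly sparse vectors, no division into blocks and no dyadic decomposition of the small-ball probability.

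\section{Auxiliary Results}

\subsection{Concentration of Random Variables}
The subgaussian hypothesis is used only through the next lemma.

\begin{lemma}[{\cite[Corollary 4.4.8]{Vbook}}]\label{lem:norm}
There is a constant $C_0\ge1$ such that $\P(\|N_n\|>C_0\sqrt n)\le4e^{-n}$.
\end{lemma}

\subsection{Anti-concentration of Random Variables}
Let $\xi'$ be an independent copy of $\xi$, and let $\zeta$ equal $\xi-\xi'$ or $0$ according to an independent fair coin. Since $\E(\xi-\xi')^2=2$, the constant
\[
p=\P(|\zeta|>1)=\tfrac12\P(|\xi-\xi'|>1)
\]
is positive. If $\varphi$ is the characteristic function of $\xi$, that of $\zeta$ is $\psi=(1+|\varphi|^2)/2$. Note that $|\varphi|\le\psi\le1$.

Let $\xi_i$ and $\zeta_i$ be independent copies of $\xi$ and $\zeta$, and let $g$ be an independent standard Gaussian. For a real vector $\Bx$ of any length, define
\begin{align}
\rho(\Bx)&=\sup_{y\in\R}\P\Big(\Big|\sum_i\xi_ix_i-y\Big|\le\frac12\Big),\notag\\
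Q(\Bx)&=\E\exp\Big(-\frac12\Big(\sum_i\zeta_ix_i\Big)^2\Big)=\E\prod_i\psi(gx_i).\label{eq:Q}
\end{align}
The two expressions for $Q$ agree because $e^{-y^2/2}=\E e^{\ii gy}$. We write $(\Bx,a)$ for $\Bx$ with one more coordinate, equal to $a$.

\begin{lemma}\label{lem:Q}
For every real vector $\Bx$:
\begin{enumerate}[(i)]
\item $Q(t\Bx)\le Q(\Bx)$ for $t\ge1$, and $Q(\Bx,a)\le Q(\Bx)$ for $a\in\R$;
\item $\rho(\Bx)\le2Q(\Bx)$;
\item $\rho(\Bx)\le1-p$ if $\|\Bx\|_\infty\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two claims in (i) follow from the two expressions in \eqref{eq:Q}. For (ii), let $Y=\sum_i\xi_ix_i-y$. Then
\[
\P(|Y|\le\tfrac12)\le2\,\E e^{-Y^2/2}=2\,\E e^{\ii gY}\le2\,\E\prod_i|\varphi(gx_i)|\le2Q(\Bx).
\]
For (iii), choose $i$ with $|x_i|\ge1$ and condition on all variables but $\xi_i$. The event $|Y|\le\frac12$ confines $\xi_i$ to an interval $I$ of length at most $1$, and $\P(\xi\in I)^2\le\P(|\xi-\xi'|\le1)=1-2p\le(1-p)^2$.
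\end{proof}

\subsection{Counting Lemma}
Up to an error of $1$, few numbers can be appended to $\Bx$ without lowering $Q$ appreciably.

\begin{lemma}\label{lem:counting}
Let $m\ge1$ be an integer and $\eps=p/(8m^2)$. For a real vector $\Bx$, let
\[
B(\Bx)=\{a\in\R: Q(\Bx,a)\ge(1-\eps)Q(\Bx)\}.
\]
There is a set $\CN(\Bx)\subset\R$ such that every point of $B(\Bx)$ is within distance $1$ of $\CN(\Bx)$ and
\[
|\CN(\Bx)|\le1+\frac{8}{mQ(\Bx)}.
\]
\end{lemma}

\begin{proof}
Put $q=Q(\Bx)$, $S=\sum_i\zeta_ix_i$ and $F(t)=\prod_i\psi(tx_i)\ge0$. The function
\[
f(y)=\E e^{-(S+y)^2/2}=\E[F(g)\cos(gy)]
\]
satisfies $f(y)\le f(0)=q$ and $Q(\Bx,a)=\E f(\zeta a)$. Define $d(a)\ge0$ by
\[
q\,d(a)^2=q-Q(\Bx,a)=\tfrac12\,\E\big[F(g)\,|1-e^{\ii g\zeta a}|^2\big].
\]
Thus $B(\Bx)=\{a:d(a)\le\sqrt\eps\}$. The triangle inequality in $L^2$, together with $|1-e^{\ii(s\pm t)}|\le|1-e^{\ii s}|+|1-e^{\ii t}|$, gives $d(a\pm b)\le d(a)+d(b)$.

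Call a set \emph{separated} if its points are at distance at least $1$ from each other. Let $a_0<\dots<a_r$ be separated points of $B(\Bx)$, and consider
\[
D=\{a_i+\ell(a_r-a_0):0\le i<r,\ 0\le\ell<m\}.
\]
Consecutive points of $D$ differ by one of the numbers $a_{i+1}-a_i$, so $D$ is separated and has $mr$ points. Each $b\in D$ has $d(b)\le2m\sqrt\eps=\sqrt{p/2}$, that is, $\E[q-f(\zeta b)]\le pq/2$. The integrand is nonnegative, so we may restrict it to the event $|\zeta|>1$, which has probability $p$. This gives
\[
\E\big[f(\zeta b)\mathbf 1_{|\zeta|>1}\big]\ge pq/2 .
\]
When $|\zeta|>1$ the set $S+\zeta D$ is separated, and the sum of $e^{-y^2/2}$ over a separated set is at most $2\sum_{\ell\ge0}e^{-\ell^2/2}<4$. Summing the last display over $b\in D$ therefore yields $mr\cdot pq/2\le4p$, or $r\le8/(mq)$. We take $\CN(\Bx)$ to be a maximal separated subset of $B(\Bx)$.
\end{proof}

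\section{Structure of Null-vectors}

Fix $M$ and $J$, and define $T$ and $\theta$ as in Theorem \ref{thm:general}, with $C_1=10(C_0+1)$ and $C_2=600/p^2$. Clearly $\theta\ge n^{-1/2}$. We may assume that $\theta<1$, since otherwise the theorem is trivial. Set
\[
L=\|M\|+C_0\sqrt n,\qquad m=\Big\lceil\frac{32}{p\theta}\Big\rceil,\qquad\eps=\frac p{8m^2},\qquad s=\frac{J\log n}{\eps}.
\]
Then $T\ge10L\sqrt n\ge10n$. Since $m\le33/(p\theta)$, we have $\eps\ge10^{-4}p^3\theta^2$, and so
\begin{equation}\label{eq:entropy}
sJ\log T=\frac{n\theta^2}{C_2^2\,\eps}\le\frac{pn}{36}.
\end{equation}
Note also that $2\le s\le n/36$. We work on the grid
\[
\CG=\{\Bw\in T^{-J-1}\Z^{n-1}:\|\Bw\|_\infty=1\}.
\]
A vector $\Bw\in\CG$ is \emph{rich} if $Q(T^J\Bw)>\theta^J$, and \emph{poor} otherwise.

\begin{proposition}\label{prop:null}
Let $A=A_0+N_{n-1}$, where $A_0$ is deterministic and symmetric. Then
\[
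\P\big(\|A\|\le2L\text{ and }\|A\Bw\|_2\le T^{-J}\text{ for some rich }\Bw\big)\le e^{-pn/8}.
\]
\end{proposition}

We first attach a scale and a small set of coordinates to each rich vector. The restriction of $\Bw$ to a set $U$ of indices is denoted by $\Bw_U$.

\begin{lemma}\label{lem:greedy}
For every rich $\Bw$ there are $j\in\{1,\dots,J\}$ and a set $U$ with $1\le|U|\le s$ such that $\Bx=T^j\Bw_U$ satisfies
\[
\|\Bx/T\|_\infty\ge1,\qquad Q(\Bx/T)\le Q(\Bx)/\theta,\qquad T^jw_i\in B(\Bx)\ \text{ for all }i\notin U.
\]
\end{lemma}

\begin{proof}
Start with $U=U_0=\{i_0\}$, where $|w_{i_0}|=1$. For $j=1,\dots,J$ in turn, do the following. As long as some $i\notin U$ has $T^jw_i\notin B(T^j\Bw_U)$, add one such $i$ to $U$. When none is left, call the current set $U_j$.

Put $q_j=Q(T^j\Bw_{U_j})$. Each addition multiplies $Q(T^j\Bw_U)$ by less than $1-\eps$. By Lemma \ref{lem:Q}(i), neither raising $j$ nor appending further coordinates can increase it. Hence
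\[
\theta^J<Q(T^J\Bw)\le q_J\le(1-\eps)^{|U_J|-1}.
\]
As $\theta\ge n^{-1/2}$, this gives $|U_J|\le1+s/2\le s$. Since $q_0\le1$ and $q_J>\theta^J$, some $j\ge1$ has $q_j>\theta q_{j-1}$. Take this $j$ and $U=U_j$. Then $Q(\Bx/T)\le q_{j-1}<Q(\Bx)/\theta$, because $U\supset U_{j-1}$. The other two properties hold by construction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:null}]
Label each rich $\Bw$ by a triple $(j,U,\Bw_U)$ from Lemma \ref{lem:greedy}. A pair $(i,w_i)$ takes at most $3nT^{J+1}\le T^{3J}$ values. By \eqref{eq:entropy}, the number of labels is therefore at most
\[
J\,T^{3Js}\le T^{4Js}\le e^{pn/9}.
\]

Fix a label. It determines $\Bx=T^j\Bw_U$ and the set
\[
\mathcal Z=\{\Bz\in\R^{n-1}:\Bz_U=\Bx,\ z_i\in\CN(\Bx)\text{ for all }i\notin U\}.
\]
If $\Bw$ has this label, some $\Bz\in\mathcal Z$ satisfies $\|\Bz-T^j\Bw\|_\infty\le1$. If moreover $\|A\|\le2L$ and $\|A\Bw\|_2\le T^{-J}$, then
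\[
\|A\Bz/T\|_\infty\le\frac{1+2L\sqrt n}{T}\le\frac12 .
\]

Now fix $\Bz\in\mathcal Z$ and condition on the entries $N_{ik}$ of $N_{n-1}$ with $i,k\notin U$. For $i\notin U$, the $i$-th coordinate of $A\Bz/T$ is a constant plus $\sum_{k\in U}N_{ik}x_k/T$, and these sums are independent. So $\P(\|A\Bz/T\|_\infty\le\frac12)\le\rho(\Bx/T)^{n-1-|U|}$. Summing over $\mathcal Z$, the label contributes probability at most
\[
\big(|\CN(\Bx)|\,\rho(\Bx/T)\big)^{n-1-|U|}.
\]
By Lemmas \ref{lem:Q} and \ref{lem:greedy}, $\rho(\Bx/T)$ is at most $1-p$ and also at most $2Q(\Bx)/\theta$. Lemma \ref{lem:counting} now gives
\[
|\CN(\Bx)|\,\rho(\Bx/T)\le\rho(\Bx/T)+\frac{8\rho(\Bx/T)}{mQ(\Bx)}\le1-p+\frac{16}{m\theta}\le1-\frac p2 .
\]
Since $n-1-|U|\ge n/2$, the total over all labels is at most $e^{pn/9}e^{-pn/4}\le e^{-pn/8}$.
\end{proof}

\section{Structure of Eigenvectors}

For a real number $a$, let $\hat a$ be $a$ rounded toward zero to a multiple of $T^{-J-1}$. Vectors are rounded coordinatewise. Since $T$ is an integer, $\hat\Bv\in\CG$ whenever $\Bv\in\R^{n-1}$ has $\|\Bv\|_\infty=1$.

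\begin{theorem}\label{thm:eigenvector}
With the parameters of the previous section, fix $k\le n$. The probability that $\|M^{(k)}\|\le L$ and $M^{(k)}$ has an eigenvector $\Bv$ with $\|\Bv\|_\infty=1$ and $\hat\Bv$ rich is at most $e^{-pn/24}$.
\end{theorem}

\begin{proof}
On this event, let $\mu$ be the eigenvalue of $\Bv$ and put $A=M^{(k)}-\hat\mu I$. Then $|\hat\mu|\le L$, $\|A\|\le2L$, and
\[
\|A\hat\Bv\|_2\le\|A\|\,\|\hat\Bv-\Bv\|_2+|\mu-\hat\mu|\,\|\Bv\|_2\le(2L+1)\sqrt n\,T^{-J-1}\le T^{-J}.
\]
By \eqref{eq:entropy}, there are at most $3LT^{J+1}\le T^{3J}\le e^{pn/12}$ possible values of $\hat\mu$. Apply Proposition \ref{prop:null} to each of them and sum.
\end{proof}

\section{Eigenvalue Gaps}

\begin{proof}[Proof of Theorem \ref{thm:general}]
By Lemma \ref{lem:norm} and Theorem \ref{thm:eigenvector}, outside an event of probability at most $4e^{-n}+ne^{-pn/24}\le e^{-cn}$ we have $\|M_n\|\le L$ and every $\hat\Bv^{k,i}$ is poor. Suppose that this holds and that $\delta_{\min}\le T^{-J}/(4n)$. By \eqref{eq:reduction} and $\|X_k\|_2\le L$, some pair $(k,i)$ satisfies
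\begin{equation}\label{eq:last}
\hat\Bv^{k,i}\text{ is poor}\qquad\text{and}\qquad|\langle X_k,T^J\hat\Bv^{k,i}\rangle|\le\frac14+\frac{L\sqrt n}{T}\le\frac12 .
\end{equation}
Fix $(k,i)$ and condition on $M^{(k)}$. Then $\hat\Bv^{k,i}$ is fixed, while $X_k$ is a deterministic vector plus a vector of independent copies of $\xi$. By Lemma \ref{lem:Q}(ii), \eqref{eq:last} has probability at most $2\theta^J$. There are fewer than $n^2$ pairs.
\end{proof}

It remains to choose $J$. If $\|M\|\le\exp(n^{1/16})$, then $\log T\le2n^{1/16}$. Since $15/32>7/15$, for large $n$ and all $J$ we have
\begin{equation}\label{eq:theta}
\theta\le C_2J\,n^{-15/32}\sqrt{2\log n}\le\tfrac1{10}J\,n^{-7/15}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $C=C_1+1$, $t=\max\{\kappa,11\}$ and $J=\lfloor t\rfloor$. Since $J\ge8$, we have $\nu_t^{-1}\ge T^Jn^{J/6}\ge4nT^J$. Also $\alpha=n^{-\kappa/4}\ge n^{-(J+1)/4}$ and $e^{-cn}\le\alpha/2$. Theorem \ref{thm:general} and \eqref{eq:theta} thus give
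\begin{equation}\label{eq:ratio}
\alpha^{-1}\,\P(\delta_{\min}\le\nu_t)\le\tfrac12+2n^{9/4}\big(Jn^{-13/60}\big)^J .
\end{equation}
If $11\le J\le27$, the last term is $O(n^{9/4-143/60})=O(n^{-2/15})$. If $J\ge28$, then $J\le\kappa\le n^{2/15}$, and the last term is at most $2n^{9/4-J/12}\le2n^{-1/12}$. In both cases it is less than $\frac12$ for large $n$, which proves \eqref{eq:main}.

The bound $\P(\delta_{\min}\le\nu_\kappa)\le n^2\alpha$ is trivial for $\kappa\le8$. For $8<\kappa<11$, the derivation of \eqref{eq:ratio} applies with $t=\kappa$, and the right side is $O(n^{31/60})$, which is less than $n^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:simple}]
Take $J=\lceil n^{7/15}\rceil$. By \eqref{eq:theta}, $\theta\le e^{-2}$. Theorem \ref{thm:general} then gives $\P(\delta_{\min}=0)\le2n^2e^{-2J}+e^{-cn}\le\exp(-n^{7/15})$.
\end{proof}

\end{document}
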